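# SGD with Kinks: Exact Constant Factors for Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordes, Bottou and Gallinari (2009) bracket the constant factor in the $1/t$ convergence of rescaled stochastic gradient descent, assuming a twice differentiable loss. We compute this constant for losses with kinks, including the hinge loss of support vector machines. The kinks contribute an explicit term that depends on the dual solution and is invisible to central limit theorems. On every training set, the formula describes the expected cost averaged over arbitrarily slowly growing time windows, up to the choice of dual solution. Under nondegeneracy conditions, generic for soft-margin SVMs, it gives the exact asymptotic cost of each iterate.

**Keywords:** support vector machine, stochastic gradient descent, nonsmooth optimization

## 1. Introduction

Stochastic Gradient Descent (SGD) algorithms for regularized linear models often share the rate $1/t$, so comparing them means comparing constants. Theorem 1 of Bordes et al. (2009) supplies such constants for SGD with a rescaling matrix $B$. Let $H$ and $G$ be the Hessian and Fisher matrices at the optimum. If the algorithm converges and the eigenvalues of $HB$ lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>1/2$, the theorem places $t$ times the expected excess cost asymptotically between
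$$\frac{\operatorname{tr}(HBGB)}{2\lambda_{\max}-1}\qquad\text{and}\qquad\frac{\operatorname{tr}(HBGB)}{2\lambda_{\min}-1}.\tag{1}$$
This does not cover the standard SVM. Its optimum typically puts several examples exactly on the kink of the hinge loss, where neither $H$ nor $G$ is defined.

Several lines of work bear on this question. *Smooth asymptotics* are well understood: the limiting covariance solves a Lyapunov equation (Fabian, 1968; Leluc and Portier, 2020), which gives exact constants for quadratic costs (Murata, 1998; Martens, 2020). *Worst-case nonsmooth analyses* give the rate $(\log t)/t$ for the last iterate (Shamir and Zhang, 2013). Among dimension-free bounds this is tight for the usual steps (Harvey et al., 2019) and for all predetermined steps that ignore the horizon (de Feo, 2026). Known horizons (Jain et al., 2021) and the role of the dimension (Beretta et al., 2026) have also been studied, again in the worst case. *Nonsmooth limit theorems* describe the fluctuations of order $t^{-1/2}$ (Buche and Kushner, 2002; Nguyen and Yin, 2021; Davis et al., 2024). Davis et al. also exploit the faster approach of the iterates to the nonsmooth set. Non-Gaussian limits at other scales appear in Kersting (1978) and, for constrained problems, in Pflug (1986).

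These results do not determine the constant for the SVM. The cost grows linearly across a kink, so fluctuations of order $1/t$ in that direction cost as much as fluctuations of order $t^{-1/2}$ in a smooth direction. This paper makes two contributions, both new to our knowledge.

1. We compute the cost of these small fluctuations from the dual solution. This extends (1) to losses with kinks, with no assumption on the training set. The two bounds coincide whenever the dual solution is unique.
2. We give conditions under which the small fluctuations converge in distribution, so that the formula holds without averaging over time.

For instance, take the hinge loss and the steps $1/(\lambda t)$ of Shalev-Shwartz et al. (2007). For almost every training set with examples on both sides of the margin, we obtain
$$\mathbb E\,[P(w_t)-P(w^*)]=\frac1t\left(\frac1{2\lambda n}\sum_{i=1}^n\alpha_i\|x_i\|^2-\frac\lambda2\|w^*\|^2\right)+o(t^{-1}),\tag{2}$$
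where $P$ is the primal cost and the $\alpha_i\in[0,1]$ are the dual coefficients.

Section 2 states the general results. Section 3 applies them to SVMs, and Section 4 shows why their qualifications are needed. Proofs are in the appendices.

## 2. Analysis

We first define the quantities that replace the Hessian and Fisher matrices, then state the two theorems.

### 2.1 SGD for Losses with Kinks

Given examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, a convex loss $\ell$ and $\lambda>0$, let $w^*$ minimize
$$P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(y_iw^\top x_i).$$
Write $\ell'$ for the right derivative. Fix $w_0$, $t_0>0$ and a symmetric positive definite matrix $B$. With independent uniform indices $i_t$, the algorithm is
$$w_{t+1}=w_t-\frac1{t+t_0}B\left(\lambda w_t+\ell'(y_{i_t}w_t^\top x_{i_t})\,y_{i_t}x_{i_t}\right).$$
We study $\mathcal E_t=t\,\mathbb E[P(w_t)-P(w^*)]$. Let $s_i=y_iw^{*\top}x_i$ be the optimal margins.

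**(A1)** We have $|\ell'(s)|\le C(1+|s|)$, and for each $i$ there are numbers $\ell_i^\pm,\gamma_i^\pm$ such that $\ell'(s_i+\varepsilon)=\ell_i^\pm+\gamma_i^\pm\varepsilon+o(\varepsilon)$ as $\varepsilon\to0^\pm$.

The hinge, squared hinge and logistic losses satisfy (A1) on every training set. The growth condition takes the place of the convergence assumption in (1).

Let $\Delta_i=\ell_i^+-\ell_i^-$, and let $M=\{i:\Delta_i>0\}$ index the examples that sit on a kink. The *dual solutions* form the nonempty polytope
$$\mathcal D=\Big\{\beta\in\prod_i[\ell_i^-,\ell_i^+]\ :\ \lambda w^*+\frac1n\sum_i\beta_iy_ix_i=0\Big\}.$$
We replace the Fisher matrix by
$$G(\beta)=\frac1n\sum_i(\lambda w^*+\beta_iy_ix_i)(\lambda w^*+\beta_iy_ix_i)^\top+\frac1n\sum_{j\in M}(\ell_j^+-\beta_j)(\beta_j-\ell_j^-)\,x_jx_j^\top.\tag{3}$$
The second sum is the variance created by hopping across the kinks. The terms in $\beta_j^2$ cancel, so $G$ is affine on the box $\prod_i[\ell_i^-,\ell_i^+]$.

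Introduce the rescaled quantities
$$v=B^{-1/2}(w-w^*),\quad a_i=y_iB^{1/2}x_i,\quad r=\lambda B^{1/2}w^*,\quad\Gamma(\beta)=B^{1/2}G(\beta)B^{1/2}.$$
Then $P(w)-P(w^*)=h(v)+q(v)+o(\|v\|^2)$, where, with $s_\pm=\max(\pm s,0)$,
$$h(v)=r^\top v+\frac1n\sum_i\max(\ell_i^+a_i^\top v,\ \ell_i^-a_i^\top v),$$
$$q(v)=\frac\lambda2v^\top Bv+\frac1{2n}\sum_i\left[\gamma_i^+(a_i^\top v)_+^2+\gamma_i^-(a_i^\top v)_-^2\right].$$
The function $h$ is nonnegative, and its zero set is a polyhedral cone $\mathcal K$. Let $T$ be the span of $\mathcal K$, let $\Pi$ be the orthogonal projector onto $T$, and let $\Pi^\perp=I-\Pi$.

**(A2)** For some $\mu>1/2$, the function $q(v)-\frac\mu2\|v\|^2$ is convex on $\mathcal K$.

For a smooth loss, (A2) is the eigenvalue condition of (1). It always holds for first-order SGD, that is, for $B=\lambda^{-1}I$.

### 2.2 The Constant Factor

The matrix $\Sigma=\Pi\Gamma(\beta)\Pi$ is the same for all $\beta\in\mathcal D$. Consider the diffusion in $\mathcal K\subset T$
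$$dU=\left(\tfrac12U-\Pi\nabla q(U)\right)d\tau+\Sigma^{1/2}dW+dR,\tag{4}$$
where $W$ is a Brownian motion and $R$ is the normal reflection at the boundary of $\mathcal K$ in $T$. It has a unique stationary law $\pi$. Appendix A verifies both facts. Define
$$Q=\int q\,d\pi,\qquad F(\beta)=Q+\tfrac12\operatorname{tr}\big(\Pi^\perp\Gamma(\beta)\big).$$

**Theorem 1** *Assume (A1) and (A2). For every training set and every $w_0$, the sequence $\mathcal E_t$ is bounded. For any integers $L_t\to\infty$, however slowly they grow,*
$$\min_{\beta\in\mathcal D}F(\beta)+o(1)\ \le\ \frac1{L_t}\sum_{k=t}^{t+L_t-1}\mathcal E_k\ \le\ \max_{\beta\in\mathcal D}F(\beta)+o(1).$$
*If $M$ is empty, $\mathcal E_t$ itself converges to $Q$.*

The average is over expected costs, and the iterates are not averaged. When the patterns $x_j$, $j\in M$, are linearly independent, $\mathcal D$ is a single point and the bounds coincide. We then write $F$ for their value.

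The term $Q$ usually has a closed form.

**Corollary 2** *Assume (A1) and (A2). If $\mathcal K=T$ and $q(u)=\frac12u^\top Au$ on $T$ for a symmetric operator $A$ on $T$, then*
$$F(\beta)=\tfrac12\operatorname{tr}\big(A(2A-I)^{-1}\Sigma\big)+\tfrac12\operatorname{tr}\big(\Pi^\perp\Gamma(\beta)\big).\tag{5}$$
*In general, if $\lambda_{\min}\|u\|^2\le2q(u)\le\lambda_{\max}\|u\|^2$ on $\mathcal K$ with $\lambda_{\max}\ge\lambda_{\min}>1/2$, then*
$$\frac{\lambda_{\max}}{2\lambda_{\max}-1}\,\frac{\operatorname{tr}\Sigma}2\ \le\ Q\ \le\ \frac{\lambda_{\min}}{2\lambda_{\min}-1}\,\frac{\operatorname{tr}\Sigma}2.$$

For a smooth loss we have $\Pi=I$, $A=B^{1/2}HB^{1/2}$ and $\operatorname{tr}(A\Sigma)=\operatorname{tr}(HBGB)$. Formula (5) is then the known smooth constant. It implies (1) with both sides multiplied by $1/2$, a factor that the Taylor expansion in Bordes et al. (2009) omits.

Formula (5) also shows that a kink differs from a direction of very large curvature. A smooth direction of curvature $a$ has weight $a/(2a-1)$, which tends to $1/2$ as $a\to\infty$. A kink direction has weight $1$.

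### 2.3 Individual Iterates

Call the optimum *regular* if $M$ is nonempty, the patterns $x_j$, $j\in M$, are linearly independent, and $\ell_j^-<\beta_j<\ell_j^+$ for all $j\in M$. The vectors $\Delta_ja_j$ then form a basis of $T^\perp$. Let $J_i\in\mathbb R^M$ be the coordinates of $-\Pi^\perp(r+\ell_i^+a_i)$ in this basis.

**(A3)** For each nonzero $k\in\mathbb Z^M$, the numbers $k^\top J_1,\dots,k^\top J_n$ are not all congruent modulo $1$.

**(A4)** At least one of the following holds.

- (a) The loss is the hinge loss $\max(0,1-s)$, and some example has $s_i>1$.
- (b) For each $j\in M$, the numbers $a_j^\top(r+\ell_i^+a_i)$, $i\notin M$, include a positive one and a negative one.

Condition (A3) excludes arithmetic resonances. Condition (A4b) says that the remaining examples can push each kink margin both up and down.

**Theorem 3** *Assume that the optimum is regular and that (A1)–(A4) hold. Then $t\,\Pi^\perp B^{-1/2}(w_t-w^*)$ converges in distribution, and*
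$$\mathbb E\,[P(w_t)-P(w^*)]=F\,t^{-1}+o(t^{-1}).$$

## 3. Linear SVMs

For the hinge loss, $M=\{i:s_i=1\}$, and $\alpha_i=-\beta_i$ are the usual dual coefficients. Definition (3) becomes
$$G=\frac1n\sum_i\alpha_ix_ix_i^\top-\lambda^2w^*w^{*\top}.$$

### 3.1 Generic Training Sets

**Corollary 4** *Use the hinge loss, and fix the labels, $\lambda$ and $B$. The following holds for Lebesgue-almost every $(x_1,\dots,x_n)$. If (A2) holds, some $s_i$ is below $1$, and some $s_i$ is above $1$, then $\mathcal E_t$ converges to (5). For $B=\lambda^{-1}I$ this is (2).*

For $B=\lambda^{-1}I$ we have $q(v)=\|v\|^2/2$. Corollary 2 therefore gives $F(\beta)=\operatorname{tr}G(\beta)/(2\lambda)$ on every training set. Since $\ell(s_i)=\alpha_i(1-s_i)$, every dual solution satisfies $\frac1n\sum_i\alpha_i=P(w^*)+\frac\lambda2\|w^*\|^2$. Consequently, if all patterns have unit norm, both bounds of Theorem 1 equal
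$$\frac{P(w^*)}{2\lambda}+\frac{1-2\lambda}4\|w^*\|^2,$$
however degenerate the training set is.

### 3.2 The Best Rescaling Matrices

For a smooth loss, $B=H^{-1}$ minimizes the constant. The SVM cost has Hessian $\lambda I$ wherever it has one, which suggests $B=\lambda^{-1}I$. At a regular optimum this choice is never the best.

**Corollary 5** *Use the hinge loss and assume a regular optimum. Let $N$ be the orthogonal projector onto the span of the $x_j$, $j\in M$. Every $B$ satisfying (A2) has*
$$F>F_*:=\frac{\operatorname{tr}((I-N)G)}{2\lambda}.$$
*For $\varepsilon>0$, the matrix $B=\lambda^{-1}(I-N+\varepsilon N)$ satisfies (A2) and gives $F=F_*+\varepsilon\operatorname{tr}(NG)/(2\lambda)$.*

Thus $F_*$ is the infimum of the constant, and it is not attained. When $|M|=d$ it is zero. The statement is asymptotic for each fixed $B$ and does not control the transient as $\varepsilon\to0$.

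## 4. Two Counterexamples

Neither the window nor the interval can be removed from Theorem 1. Both examples have $d=1$ and $t_0=2$.

*The window is needed.* Take the hinge loss with $n=1$, $x_1=y_1=1$, $\lambda=1/2$ and $B=2$. Then $w^*=1$, $F=1/4$, and $P(w)-P(1)=|w-1|/2+(w-1)^2/4$. The variable $z_t=(t+1)(w_t-1)$ obeys
$$z_{t+1}=z_t-1+2\cdot\mathbf 1\{z_t<0\}.$$
Starting from $z_0=1/4$, it alternates between $1/4$ and $-3/4$. Hence $\mathcal E_t$ has the two limit points $1/8$ and $3/8$.

*The interval is needed.* Take $\ell(s)=\max(0,-s)$, $\lambda=B=1$, and two examples with $y_ix_i=\pm1$. Then $P(w)=(w^2+|w|)/2$, and $F(\beta)$ ranges over $[0,1/2]$. From $w_0=0$ the algorithm never moves, so $\mathcal E_t=0$. From $w_0=1/2$ we have $(t+1)|w_t|=1/2$ for all $t$, so $\mathcal E_t\to1/4$. With several dual solutions, the constant can therefore depend on the starting point.

## 5. Conclusion

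The constant factor of SGD on a loss with kinks is the sum of a diffusion term along the cone $\mathcal K$ and half the rescaled gradient variance orthogonal to it. For SVMs with a regular optimum, both terms are explicit in the dual solution.

The results are asymptotic, for a fixed training set and a fixed rescaling matrix. We do not know whether (A4) can be dropped from Theorem 3.

## Appendix A. Proof of Theorem 1

We relabel time so that $t$ stands for $t+t_0$ and ranges over $t_0+\mathbb N$. This affects neither boundedness nor limits. The letters $C,c$ denote positive constants independent of time. We use three published results.

- **Hoffman (1952).** For a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.
- **Chung (1954).** If $m_t\ge0$ and $m_{t+1}\le(1-a/t)m_t+Ct^{-b-1}$ for large $t$, with $a>b>0$, then $m_t=O(t^{-b})$.
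- **Tanaka (1979).** A stochastic differential equation with Lipschitz coefficients, normally reflected in a closed convex set $\mathcal K$ with nonempty interior, has a unique strong solution $(U,R)$. The process $R$ is continuous, has locally finite variation $|R|$, and satisfies $(p(\tau)-U(\tau))^\top dR(\tau)\ge0$ for every continuous $\mathcal K$-valued path $p$.

### A.1 Preliminaries

Let $b_i(v)=\ell_i^+$ if $a_i^\top v\ge0$, and $b_i(v)=\ell_i^-$ otherwise. The update reads $v_{t+1}=v_t-g_{i_t}(v_t)/t$, where $g_i=\varphi_i+\rho_i$ and
$$\varphi_i(v)=r+b_i(v)a_i,\qquad\rho_i(v)=\lambda Bv+\big(\ell'(s_i+a_i^\top v)-b_i(v)\big)a_i.$$
Let $\bar g,\bar\varphi,\bar\rho$ be the averages over $i$. The functions $\varphi_i$ are bounded by a constant $C_0>0$ and are unchanged by positive scaling of $v$. By (A1) and convexity, there is $\mu_0>0$ such that
$$\|\rho_i(v)\|\le C\|v\|,\qquad v^\top\bar\rho(v)\ge\mu_0\|v\|^2,\qquad\bar\rho(v)=\nabla q(v)+o(\|v\|)\ \text{ as }v\to0.\tag{6}$$
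We also have $\bar\varphi(v)^\top v=h(v)$, and $\bar\varphi(v)^\top p\le h(p)$ for every $p$. Integrating $\bar g$ along the segment $[0,v]$ gives the expansion of $P$ in Section 2.1, with a remainder that is also globally $O(\|v\|^2)$.

Since $h$ is a maximum of finitely many linear forms, Hoffman's bound gives $c_0>0$ with
$$\bar\varphi(v)^\top(v-p)\ge h(v)\ge c_0\operatorname{dist}(v,\mathcal K)\qquad\text{for all }p\in\mathcal K.\tag{7}$$

Next we describe $\mathcal K$. For any $\beta\in\mathcal D$,
$$h(v)=\frac1n\sum_{j\in M}\left[(\ell_j^+-\beta_j)(a_j^\top v)_++(\beta_j-\ell_j^-)(a_j^\top v)_-\right].\tag{8}$$
Split $M$ into $M_0=\{j\in M:\Pi a_j=0\}$ and $M_1=M\setminus M_0$. For $j\in M_1$, some $v\in\mathcal K$ has $a_j^\top v\ne0$. Call its sign $\sigma_j$. By (8), every $\beta\in\mathcal D$ has $\beta_j=\ell_j^{\sigma_j}$.

Put $\nu_j=\sigma_j\Pi a_j$. By (8) again, $\nu_j^\top v\ge0$ throughout $\mathcal K$. Summing the chosen vectors $v$ gives $v^\circ\in\mathcal K$ with $\nu_j^\top v^\circ>0$ for all $j\in M_1$.

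The vectors $\xi_i=\Pi(r+\beta_ia_i)$ thus do not depend on $\beta\in\mathcal D$. They have mean zero and, by (3), covariance $\Sigma$. Moreover,
$$\Pi\varphi_i(v)=\xi_i-\sum_{j\in M_1}\mathbf 1\{i=j,\ b_j(v)\ne\ell_j^{\sigma_j}\}\,\Delta_j\nu_j.\tag{9}$$

Finally, set $z_t=tv_t$ and $D_t=\operatorname{dist}(z_t,\mathcal K)$. Then
$$z_{t+1}=z_t-\varphi_{i_t}(z_t)+\varepsilon_t,\qquad\|\varepsilon_t\|\le C(\|v_t\|+1/t),\tag{10}$$
where $\varepsilon_t=v_t-\rho_{i_t}(v_t)-g_{i_t}(v_t)/t$. Note that $\|\Pi^\perp z_t\|\le D_t$ and $h(z_t)\le C_0D_t$.

### A.2 The Two Scales

**Lemma 6** *For every integer $p\ge1$, we have $\mathbb E\|v_t\|^{2p}=O(t^{-p})$ and $\mathbb ED_t^{2p}=O(1)$.*

**Proof** Let $m_t=\mathbb E\|v_t\|^{2p}$. Taylor's formula gives
$$\|v-x\|^{2p}\le\|v\|^{2p}-2p\|v\|^{2p-2}v^\top x+C\big(\|v\|^{2p-2}\|x\|^2+\|x\|^{2p}\big).$$
Apply it with $x=g_{i_t}(v_t)/t$. Use $\|g_i(v)\|\le C(1+\|v\|)$ and Young's inequality $\|v\|^{2p-2}/t\le\eta\|v\|^{2p}+C_\eta t^{-p}$. For any $\eta>0$ and all large $t$, we obtain
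$$m_{t+1}\le(1+\eta/t)\,m_t-\frac{2p}t\,\mathbb E\big[\|v_t\|^{2p-2}v_t^\top\bar g(v_t)\big]+C_\eta t^{-p-1}.\tag{11}$$
Since $v^\top\bar g(v)\ge\mu_0\|v\|^2$, Chung's lemma gives $m_t=O(t^{-p\min(\mu_0,1)})$. This holds for every $p$. Hence, for all $k\ge0$ and $\delta>0$,
$$\mathbb E\big[\|v_t\|^k;\ \|v_t\|>\delta\big]\ \text{ decays faster than every power of }t.\tag{12}$$

Fix $1/2<\mu'<\mu''<\mu$. By (A2) and homogeneity, $2q(v)\ge\mu\|v\|^2$ on $\mathcal K$. The unit vectors with $2q\le\mu''$ thus form a compact set on which $h\ge c$. Since $v^\top\bar g(v)=h(v)+2q(v)+o(\|v\|^2)$, it follows that $v^\top\bar g(v)\ge\mu'\|v\|^2$ near the origin. Insert this and (12) into (11), with $2p\mu'-\eta>p$. Chung's lemma now gives $m_t=O(t^{-p})$.

For $D_t$ we use the exponential drift method of Hajek (1982). Let $x$ be $z_k$ minus its projection onto $\mathcal K$, and let $X=\|x-\varphi_{i_k}(z_k)\|-\|x\|$. Then $|X|\le C_0$ and $D_{k+1}\le D_k+X+\|\varepsilon_k\|$. Concavity of the square root and (7) give
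$$\mathbb E[X\mid v_k]\le-c_0+\frac{C_0^2}{2D_k}\le-\frac{c_0}2\qquad\text{when }D_k\ge C_0^2/c_0.$$
For $\theta=c_0/(3C_0^2)$, Hoeffding's lemma then gives $\mathbb E[e^{\theta X}\mid v_k]\le e^{-\theta c_0/3}$.

Choose $\delta\le c_0/12$ so small that $\|v_k\|\le\delta$ implies $\|\varepsilon_k\|\le c_0/6$ for large $k$. On $\{\|v_k\|\le\delta\}$, whatever the value of $D_k$,
$$\mathbb E[e^{\theta D_{k+1}}\mid v_k]\le e^{-\theta c_0/6}e^{\theta D_k}+C.$$
Let $t'$ be the first time at least $t/2$, and let $\Omega$ be the event that $\|v_k\|\le\delta$ for $t'\le k<t$. On $\Omega$ we have $D_{t'}\le\delta t'$. Iterating,
$$\mathbb E[e^{\theta D_t};\Omega]\le e^{-\theta c_0(t-t')/6+\theta\delta t'}+C=O(1).$$
Off $\Omega$, use $D_t\le t\|v_t\|$, the Cauchy–Schwarz inequality and (12). ∎

Lemma 6 and the expansion of $P$ show that $\mathcal E_t$ is bounded and that
$$\mathcal E_t=\mathbb E\,h(z_t)+\mathbb E\,q(\sqrt t\,v_t)+o(1).\tag{13}$$

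### A.3 The Cost of the Kinks

The next proof balances the increments of a squared norm. This device is classical for stationary queues (Kingman, 1962) and was used for stationary SGD by Yaida (2019). Here it is applied to one component of a nonstationary process.

**Lemma 7** *There is a constant $C$ such that, for every integer $L\ge1$,*
$$\limsup_{t\to\infty}\ \min_{\beta\in\mathcal D}\left|\frac1L\sum_{k=t}^{t+L-1}\mathbb E\,h(z_k)-\frac12\operatorname{tr}\big(\Pi^\perp\Gamma(\beta)\big)\right|\le CL^{-1/4}.$$

**Proof** Fix $L$. Sums over $k$ run over the window, $o(1)$ refers to $t\to\infty$, and constants do not depend on $L$. By Lemma 6, $\mathbb E\|\varepsilon_k\|^2\to0$.

*The average slopes nearly solve the dual.* Let $p$ be the projection of $z_t$ onto $\mathcal K$. By (10) and (7), for $k$ in the window,
$$\mathbb E\|z_{k+1}-p\|^2\le\mathbb E\|z_k-p\|^2+C_0^2+o(1).$$
Since $\|z_t-p\|=D_t$, we get $\mathbb E\|z_{t+L}-z_t\|\le C\sqrt L+o(1)$.

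Define $\hat\beta_i=\frac1L\sum_k\mathbb E\,b_i(z_k)\in[\ell_i^-,\ell_i^+]$. Summing (10) gives
$$r+\frac1n\sum_i\hat\beta_ia_i=-\frac1L\,\mathbb E[z_{t+L}-z_t]+o(1).$$
By Hoffman's bound, some $\beta\in\mathcal D$ satisfies
$$\|\hat\beta-\beta\|\le CL^{-1/2}+o(1).\tag{14}$$

*The kinks in $M_1$ are rarely crossed.* Let $\Omega_k$ be the event that $b_j(z_k)\ne\ell_j^{\sigma_j}$ for some $j\in M_1$. For each such $j$,
$$|\hat\beta_j-\beta_j|=\frac{\Delta_j}L\sum_k\mathbb P\big(b_j(z_k)\ne\ell_j^{\sigma_j}\big).$$
Hence $\frac1L\sum_k\mathbb P(\Omega_k)\le CL^{-1/2}+o(1)$.

Off $\Omega_k$, equation (9) gives $\Pi\bar\varphi(z_k)=0$, so $\bar\varphi(z_k)^\top\Pi^\perp z_k=h(z_k)$. On $\Omega_k$, both quantities are at most $C_0D_k$ in absolute value. The Cauchy–Schwarz inequality and Lemma 6 give
$$\frac1L\sum_k\mathbb E\left|\bar\varphi(z_k)^\top\Pi^\perp z_k-h(z_k)\right|\le CL^{-1/4}+o(1).\tag{15}$$

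*The balance.* Each $b_i(z)$ is an endpoint of $[\ell_i^-,\ell_i^+]$. Thus (3) gives $\frac1n\sum_i\varphi_i(z)\varphi_i(z)^\top=\Gamma(b(z))$. By (10),
$$\mathbb E\|\Pi^\perp z_{k+1}\|^2-\mathbb E\|\Pi^\perp z_k\|^2=-2\,\mathbb E\big[\bar\varphi(z_k)^\top\Pi^\perp z_k\big]+\mathbb E\operatorname{tr}\big(\Pi^\perp\Gamma(b(z_k))\big)+o(1).$$
Average over the window. The left side telescopes to $O(1/L)$ by Lemma 6. Because $\Gamma$ is affine, the trace term averages to $\operatorname{tr}(\Pi^\perp\Gamma(\hat\beta))$. Equations (14) and (15) finish the proof. ∎

### A.4 The Cost along the Cone

Reflected diffusion limits are familiar in constrained stochastic approximation (Buche and Kushner, 2002). We prove the version needed here by adapting the pathwise comparison of Tanaka (1979).

**Lemma 8** *The diffusion (4) has a unique stationary law $\pi$. It satisfies $\int\|u\|^2d\pi=4Q-\operatorname{tr}\Sigma$, and $\mathbb E\,q(\sqrt t\,v_t)\to Q$.*

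**Proof** Put $f(u)=u/2-\Pi\nabla q(u)$ and $\kappa=\mu-1/2$. The map $f$ is Lipschitz, and (A2) gives
$$(u-u')^\top(f(u)-f(u'))\le-\kappa\|u-u'\|^2\qquad\text{on }\mathcal K.\tag{16}$$
Tanaka's theorem applies in the space $T$. By (16), two solutions driven by the same $W$ approach each other at rate $e^{-\kappa\tau}$. Taking $p=0$ and $p=2U$ shows that $U^\top dR=0$, so Itô's formula gives
$$\frac d{d\tau}\mathbb E\|U\|^2=\mathbb E\|U\|^2-4\,\mathbb E\,q(U)+\operatorname{tr}\Sigma.$$
The semigroup therefore preserves finite second moments and contracts the quadratic Wasserstein distance. This gives $\pi$ and the stated identity.

*The rescaled recursion.* Let $u_k=\sqrt k\,\Pi v_k$. By (9),
$$u_{k+1}=u_k+\frac{f(u_k)}k-\frac{\xi_{i_k}}{\sqrt k}+\sum_{j\in M_1}\nu_j\frac{\Delta_j}{\sqrt k}\mathbf 1\{i_k=j,\ b_j(v_k)\ne\ell_j^{\sigma_j}\}+\eta_k+\eta_k'.$$
Here $\eta_k=-k^{-1/2}\Pi(\rho_{i_k}-\bar\rho)(v_k)$ is a martingale difference with $\mathbb E\|\eta_k\|^2=O(k^{-2})$. The remainder satisfies $\mathbb E\|\eta'_k\|=o(1/k)$. This follows from (6), Lemma 6 and $\|\sqrt k\,v_k-u_k\|\le D_k/\sqrt k$.

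Fix $S>0$. For large $t$, let $t'$ be the latest time with $\sum_{k=t'}^{t-1}1/k\ge S$. Interpolate the recursion linearly on the clock $\tau_k=\sum_{l=t'}^{k-1}1/l$, noting that $S\le\tau_t\le S+1$. Fourth moments and a union bound show that the maxima over $t'\le k\le t$ of $D_k/\sqrt k$ and of $\|u_{k+1}-u_k\|$ tend to zero in probability.

The $\xi_{i_k}$ are bounded, centered and independent, with covariance $\Sigma$. By the invariance principle and Skorokhod's representation, the interpolated sums of $-\xi_{i_k}/\sqrt k$ can be coupled with $\Sigma^{1/2}W$ with uniform error $o_P(1)$. Doob's inequality controls the sums of the $\eta_k$. On $[0,\tau_t]$ we therefore have
$$u(\tau)=u(0)+\int_0^\tau f(u)+\Sigma^{1/2}W(\tau)+\sum_{j\in M_1}\nu_j\Lambda_j(\tau)+\omega(\tau).$$
The $\Lambda_j$ interpolate the sums of the indicator terms, so they are continuous and nondecreasing. The error satisfies $\omega(0)=0$ and $\sup\|\omega\|=o_P(1)$.

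Let $\delta_t=o_P(1)$ be the sum of $\sup\|\omega\|$ and the two maxima above. Then $\operatorname{dist}(u,\mathcal K)\le\delta_t$. Also, $\Lambda_j$ increases during step $k$ only if $\sigma_ja_j^\top v_k\le0$. Hence $\nu_j^\top u\le C\delta_t$ whenever $\Lambda_j$ increases.

*Comparison.* Let $(U,R)$ be a stationary solution of (4) driven by $W$. Its law does not depend on $t$. The process $Y=u-\omega-U$ is continuous with finite variation, and
$$dY=(f(u)-f(U))\,d\tau+\sum_j\nu_j\,d\Lambda_j-dR.\tag{17}$$
Let $\tilde u$ be the projection of $u$ onto $\mathcal K$, so that $Y=\tilde u-U+O(\delta_t)$. We use (16) for the drift, $\nu_j^\top U\ge0$ for the terms $d\Lambda_j$, and $(\tilde u-U)^\top dR\ge0$ for the reflection. With $\Lambda=\sum_j\Lambda_j$, this gives
$$d\|Y\|^2\le(-\kappa\|Y\|^2+C\delta_t^2)\,d\tau+C\delta_t\,(d\Lambda+d|R|).\tag{18}$$
Taking the scalar product of (17) with $v^\circ$ and integrating gives
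$$\Lambda(\tau_t)\le C_S\big(\sup\|Y\|+\delta_t+|R|(S+1)\big).$$
Inserting this into (18) shows that $\sup\|Y\|^2\le\|Y(0)\|^2+o_P(1)(1+\sup\|Y\|)$. Thus $\sup\|Y\|$ and $\Lambda(\tau_t)$ are bounded in probability. Integrating (18) once more,
$$\|u_t-U(\tau_t)\|\le e^{-\kappa S/2}\|u_{t'}-U(0)\|+o_P(1).$$
The mean of $\|u_{t'}-U(0)\|$ is bounded independently of $S$ and $t$. Letting $t\to\infty$ and then $S\to\infty$ shows that $u_t$ converges in distribution to $\pi$. By Lemma 6, so does $\sqrt t\,v_t$, and $q(\sqrt t\,v_t)$ is uniformly integrable. ∎

To prove Theorem 1, cut the window of length $L_t$ into blocks of a fixed length $L$. The incomplete block contributes $o(1)$ because $\mathcal E_t$ is bounded. By (13) and Lemmas 7 and 8, the average lies within $CL^{-1/4}+o(1)$ of the interval $F(\mathcal D)$. Now let $L\to\infty$. If $M$ is empty, then $h=0$ and (13) gives $\mathcal E_t\to Q$. ∎

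## Appendix B. Proof of Theorem 3

At a regular optimum, (8) gives $\mathcal K=T=\{v:a_j^\top v=0\text{ for all }j\in M\}$. Let $\zeta_t\in\mathbb R^M$ be the coordinates of $\Pi^\perp z_t$ in the basis $(\Delta_ja_j)$. Let $K$ be the Gram matrix of this basis, so that $[K\zeta_t]_j=\Delta_ja_j^\top z_t$. With $e_j$ the coordinate vectors, (10) becomes
$$\zeta_{t+1}=\Phi_{i_t}(\zeta_t)+o_P(1),\qquad\Phi_i(\zeta)=\begin{cases}\zeta+J_i+e_i&\text{if }i\in M\text{ and }[K\zeta]_i<0,\\ \zeta+J_i&\text{otherwise.}\end{cases}\tag{19}$$

The chain defined by the maps $\Phi_i$ reaches only countably many points from a given start, so it has no minorization on open sets. We treat the fractional and integer parts of $\zeta$ separately. A *word* is a finite sequence of indices, and it acts by applying the corresponding maps from left to right.

**Lemma 9** *For every $r_0>0$ there is an integer $L$ with the following property. If $\|\zeta\|,\|\zeta'\|\le r_0$ and $\zeta'-\zeta\in\mathbb Z^M$, then two words of length $L$ send $\zeta$ and $\zeta'$, respectively, to the same point.*

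**Proof** Suppose $k=\zeta'-\zeta\ne0$. It suffices to find two words of equal length, bounded in terms of $r_0$, that move one coordinate of $k$ one unit toward zero and leave the others unchanged. We then repeat this $\|k\|_1$ times, with a larger radius each time, and pad both words with common indices.

*Case (A4b).* By symmetry, assume $k_j>0$. Since $[KJ_i]_j=-\Delta_ja_j^\top(r+\ell_i^+a_i)$, there are $i,i'\notin M$ with $[KJ_i]_j<0<[KJ_{i'}]_j$. Choose integers $p$ and then $p'$, bounded in terms of $r_0$, such that
$$[K(\zeta+pJ_i)]_j<0\le[K(\zeta'+pJ_i+p'J_{i'})]_j.$$
Apply the word $i^p\,j\,(i')^{p'}$ to $\zeta$ and the word $i^p\,(i')^{p'}j$ to $\zeta'$. Only the first picks up $e_j$, so the difference becomes $k-e_j$.

*Case (A4a).* Let $o$ be an index with $s_o>1$. Then $J_j=J_o$ for every $j\in M$. The equation defining $\mathcal D$ gives $\sum_iJ_i=-\alpha$, where $\alpha=(\alpha_j)_{j\in M}\in(0,1)^M$.

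Call the pair *ready* if, for some $j$, either $k_j>0$ and $[K\zeta]_j<0$, or $k_j<0$ and $[K\zeta']_j<0$. In the first case, applying $j$ to $\zeta$ and $o$ to $\zeta'$ achieves the goal. The second case is symmetric.

Until the pair is ready, sweep repeatedly through $i=1,\dots,n$ and apply the same index to both points. Use $i$ itself, except that $j\in M$ is replaced by $o$ unless both $[K\zeta]_j$ and $[K\zeta']_j$ are negative. This keeps $k$ fixed. A complete sweep adds $\chi-\alpha$ to $\zeta$, where $\chi_j\in\{0,1\}$ records whether $j$ was used.

During a sweep, both points stay within a distance depending only on $r_0$ of the value $\zeta$ at the start of that sweep. Hence $\chi_j=0$ if $[K\zeta]_j>C$, and $\chi_j=1$ if $[K\zeta]_j<-C$. The sweep therefore changes $\zeta^\top K\zeta$ by
$$2\sum_j[K\zeta]_j(\chi_j-\alpha_j)+(\chi-\alpha)^\top K(\chi-\alpha)\le C'-c\|\zeta\|.$$
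So $\zeta$ stays in a ball whose radius depends only on $r_0$.

Now take $j$ with $k_j\ne0$. As long as the pair is not ready, $j$ is always replaced by $o$, so each sweep decreases $[\zeta]_j$ by $\alpha_j$. This can last only a bounded number of sweeps. ∎

Let $\mathcal L$ be the set of weak limit points of the laws of $\zeta_t$. By Lemma 6, it is nonempty and uniformly tight. Let $\mathsf P$ be the Markov kernel that applies $\Phi_i$ with $i$ uniform. We show that $\mathcal L$ has a single element.

*The fractional parts are uniform.* For nonzero $k\in\mathbb Z^M$, equation (19) gives
$$\mathbb E\,e^{2\pi\mathrm i\,k^\top\zeta_{t+1}}=\Big(\frac1n\sum_ie^{2\pi\mathrm i\,k^\top J_i}\Big)\,\mathbb E\,e^{2\pi\mathrm i\,k^\top\zeta_t}+o(1).$$
By (A3), the factor in parentheses has modulus less than one. These Fourier coefficients therefore tend to zero. Every $\nu\in\mathcal L$ thus projects to the uniform law on the torus $\mathbb R^M/\mathbb Z^M$.

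*The set $\mathcal L$ is invariant.* In particular, each $\nu\in\mathcal L$ gives zero mass to the hyperplanes where the maps $\Phi_i$ are discontinuous. If $\zeta_t$ converges in law to $\nu$ along a subsequence, the continuous mapping theorem and (19) show that $\zeta_{t+1}$ converges to $\nu\mathsf P$. Hence $\mathcal L\mathsf P\subset\mathcal L$. Extracting a convergent subsequence of $\zeta_{t-1}$ gives the reverse inclusion. So $\mathcal L\mathsf P^L=\mathcal L$ for every $L$.

*The integer parts merge.* We use a Doeblin-type coupling. Let $d(\nu,\nu')$ be the total variation distance, that is, the mass of $(\nu-\nu')_+$. Suppose that $\mathcal L$ has diameter $\delta>0$ for this distance. Choose $r_0$ so that every law in $\mathcal L$ has mass at most $\delta/4$ outside the ball of radius $r_0$. Take $L$ from Lemma 9.

For $\nu,\nu'\in\mathcal L$, the measures $(\nu-\nu')_+$ and $(\nu-\nu')_-$ have the same projection on the torus. Disintegrating over this projection couples them on pairs with $\zeta'-\zeta\in\mathbb Z^M$. The coupling has total mass $d(\nu,\nu')$, of which at least $d(\nu,\nu')-\delta/2$ lies on pairs inside the ball. For each such pair, Lemma 9 shows that $\mathsf P^L(\zeta,\cdot)$ and $\mathsf P^L(\zeta',\cdot)$ share an atom of mass at least $n^{-L}$. Therefore
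$$d(\nu\mathsf P^L,\nu'\mathsf P^L)\le d(\nu,\nu')-n^{-L}\big(d(\nu,\nu')-\delta/2\big)\le\delta\,(1-n^{-L}/2).$$
Since $\mathcal L\mathsf P^L=\mathcal L$, this contradicts the definition of $\delta$.

Thus $\zeta_t$ converges in distribution. By (8), $h(z_t)$ is a Lipschitz function of $\zeta_t$, and by Lemma 6 it is uniformly integrable. Equation (13) and Lemma 8 show that $\mathcal E_t$ converges. Theorem 1 identifies the limit as $F$. ∎

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 2** In the first case there is no reflection, and (4) is an Ornstein–Uhlenbeck process. In an orthonormal eigenbasis of $A$, coordinate $i$ has stationary mean zero and variance $\Sigma_{ii}/(2A_{ii}-1)$. This gives (5).

In general, Lemma 8 gives $\lambda_{\min}(4Q-\operatorname{tr}\Sigma)\le2Q\le\lambda_{\max}(4Q-\operatorname{tr}\Sigma)$. Solving for $Q$ gives the bounds. ∎

**Proof of Corollary 4** If $M$ is empty, Theorem 1 and Corollary 2 apply. Otherwise (A4a) holds, and we show that regularity and (A3) fail only on a null set. Write $X_i=y_ix_i$.

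Almost everywhere, any $d$ or fewer of the $X_i$ are linearly independent, and no $d+1$ lie on an affine hyperplane. Since $X_j^\top w^*=1$ for $j\in M$, these $X_j$ are linearly independent.

Suppose $\alpha_j\in\{0,1\}$ for some $j\in M$. Let $M'=M\setminus\{j\}$ and $V=\{i\notin M':\alpha_i=1\}$. Then $w^*$ is the unique point $w$ of
$$\frac1{\lambda n}\sum_{i\in V}X_i+\operatorname{span}\{X_l:l\in M'\}$$
with $X_l^\top w=1$ for all $l\in M'$. Fix $(j,M',V)$ and all patterns other than $X_j$. This point $w$ is an affine function of $X_j$, so $X_j^\top w-1$ is a polynomial in $X_j$. It equals $-1$ at $X_j=0$, so it vanishes only on a null set. There are finitely many triples $(j,M',V)$, which proves regularity almost everywhere.

Now take $s_i<1<s_o$. The vector $J_i-J_o$ lists the coordinates of the projection of $a_i$ onto the span of the $a_j$, $j\in M$. Fix $M$, its patterns and a nonzero $k\in\mathbb Z^M$. Then $k^\top(J_i-J_o)$ is a nonzero linear form in $x_i$, so it is an integer only on a null set. A countable union over $(M,i,k)$ gives (A3).

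Theorem 3 and Corollary 2 now apply. For $B=\lambda^{-1}I$ we have $A=I$, so $F=\operatorname{tr}G/(2\lambda)$, which is (2). ∎

**Proof of Corollary 5** Here $T=B^{-1/2}\ker N$ and $q(v)=\frac\lambda2v^\top Bv$. Let the columns of $Z$ be an orthonormal basis of $\ker N$. The columns of $Y=(\lambda B)^{-1/2}Z$ form a basis of $T$ with $Y^\top AY=I$, so $A^{-1}=YY^\top$ on $T$. Since $a/(2a-1)\ge1/a$ for $a>1/2$,
$$Q\ge\tfrac12\operatorname{tr}(A^{-1}\Sigma)=\frac{\operatorname{tr}(Z^\top GZ)}{2\lambda}=F_*.$$
By (3), the second term of (5) is at least $\frac1{2n}\sum_{j\in M}\alpha_j(1-\alpha_j)\|a_j\|^2>0$. Hence $F>F_*$.

For $B=\lambda^{-1}(I-N+\varepsilon N)$ we have $T=\ker N$ and $A=I$. Thus (A2) holds and $F=\frac12\operatorname{tr}(BG)$, which is the stated value. ∎

## References

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

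A. Bordes, L. Bottou, and P. Gallinari. SGD-QN: Careful quasi-Newton stochastic gradient descent. *J. Machine Learning Research*, 10:1737–1754, 2009.

R. Buche and H. J. Kushner. Rate of convergence for constrained stochastic approximation algorithms. *SIAM J. Control and Optimization*, 40(4):1011–1041, 2002.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52(4), 2024.

F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

V. Fabian. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39:1327–1332, 1968.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

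N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *Proc. 32nd Conf. on Learning Theory*, pages 1579–1613, 2019.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 49:263–265, 1952.

P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *SIAM J. Optimization*, 31(2):1108–1130, 2021.

G. D. Kersting. A weak convergence theorem with application to the Robbins–Monro process. *Annals of Probability*, 6(6):1015–1025, 1978.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.

J. Martens. New insights and perspectives on the natural gradient method. *J. Machine Learning Research*, 21(146), 2020.

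N. Murata. A statistical study of on-line learning. In D. Saad, editor, *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

N. Nguyen and G. Yin. Stochastic approximation with discontinuous dynamics, differential inclusions, and applications. arXiv:2108.12652, 2021.

G. Ch. Pflug. Stochastic minimization with constant step-size: Asymptotic laws. *SIAM J. Control and Optimization*, 24(4):655–666, 1986.

S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated subgradient solver for SVM. In *Proc. 24th Intl. Conf. on Machine Learning*, pages 807–814, 2007.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. 30th Intl. Conf. on Machine Learning*, pages 71–79, 2013.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9:163–177, 1979.

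S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. In *Intl. Conf. on Learning Representations*, 2019.
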